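\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\title{Stochastic gradient with sinc control variates:\\ optimal complexity for Gaussian parameters\\ under exponential-type Hermite decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

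\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many gradient evaluations are needed to minimize a strongly convex expectation over a standard Gaussian vector in $\R^d$, for fixed $d$. We assume that gradients are Lipschitz and that polynomials of degree $n$ approximate the gradient at the minimizer with error $O(e^{-\eta n^\beta})$, where $0<\beta\le1$. For $d=\beta=1$, the optimal mean squared error after $k$ evaluations is $\exp(-\Theta(k^{2/3}\log^{1/3}k))$, whereas the least-squares control variates of Nobile, Raviola and Schaeffer guarantee $\exp(-ck^{1/3})$. In general, with $N=\log(1/\epsilon)$, reaching mean squared error $\epsilon$ costs as much as one optimal quadrature times a factor of order $\sqrt{N/\log N}$ if $d=1$, $\log N$ if $d=2$, and $1$ if $d\ge3$. The upper bound uses a sinc control variate that is refreshed less often in the tails than near the origin. The lower bound applies to all adaptive randomized algorithms, even for a scalar design variable and condition number arbitrarily close to one.
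\end{abstract}

\section{Introduction}

We study the cost of solving
\begin{equation}\label{eq:problem}
\min_{u\in U}J(u):=\E_{Y\sim\rho}[g(u,Y)],\qquad \rho=\calN(0,I_d),
\end{equation}
where $U$ is a Hilbert space, $J$ is strongly convex, and $\nabla g$ is Lipschitz in $u$. We count evaluations of $\nabla g$, which dominate the work when each of them requires solving a PDE.

After $k$ evaluations, stochastic gradient descent has mean squared error of order $1/k$. Regularity in the parameter allows much faster convergence, because a surrogate of $y\mapsto\nabla g(u^*,y)$, with $u^*$ the minimizer, can serve as a control variate. The surrogate has to be computed from gradients at inexact iterates, so it must be recomputed as the iterates improve. The complexity of \eqref{eq:problem} depends on how often this is necessary, and in which parts of the parameter space.

\subsection{Variance reduction with parametric surrogates}

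One approach replaces $\rho$ by a quadrature rule with $s$ nodes and applies a finite-sum method such as SAGA \cite{saga}. Martin and Nobile \cite{MN} analyze this strategy for PDE-constrained problems. At fixed condition number, its standard cost bound is $O(s\log(1/\epsilon))$. Hannah, Liu, O'Connor and Yin \cite{hannah} reduce the finite-sum cost to $O(s+s\log(1/\epsilon)/\log s)$, and matching lower bounds are known for restricted classes of algorithms \cite{hannah,han}.

Nobile, Raviola and Schaeffer \cite{NRS} avoid a fixed quadrature. Their method, SG-LSCV, fits a control variate to a sliding window of past gradients by weighted least squares, and its analysis requires parametric regularity only at $u^*$. If the best approximation error in dimension $m$ decays like $e^{-\eta m}$, they obtain mean squared error $\exp(-ck^{1/3})$, that is, work $O(\log^3(1/\epsilon))$. One of their two model examples is a Gaussian variable with Hermite polynomials. For this example, decay like $m^{-\eta}$ gives the rate $k^{-2\eta-1/2}$ up to logarithms. They do not prove lower bounds.

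More recently, Geiersbach, Pflug and Uihlein \cite{cargo} obtained matching algebraic bounds for jointly Lipschitz gradients on compact parameter sets. In their setting, optimization and integration have the same rate. Smoothness in the data is also exploited in \cite{JMS}.

\subsection{Summary of main contributions}

We work under the strong convexity and Lipschitz assumptions of \cite{NRS}, with a known bound on $\norm{u^*}$. We suppose that polynomials of total degree less than $n$ approximate $\nabla g(u^*,\cdot)$ in $L^2_\rho$ with error at most $He^{-\eta n^\beta}$, where $0<\beta\le1$. The case $d=\beta=1$ is the Hermite example of \cite{NRS} with exponential decay. The exponent $\beta=1/2$ is typical of functions analytic in a strip, as in PDEs with lognormal coefficients \cite{BNT}. Put $N=\log(1/\epsilon)$ and
\begin{equation}\label{eq:Phi}
\Phi(N):=N^{\frac d2\left(1+\frac1\beta\right)}\times
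\begin{cases}
\sqrt{N/\log N},&d=1,\\
\log N,&d=2,\\
1,&d\ge3.
\end{cases}
\end{equation}
All statements are asymptotic as $\epsilon\to0$, with $d$ and the constants in the assumptions fixed.

\begin{enumerate}
\item We give an algorithm that reaches mean squared error $\epsilon$ with $O(\Phi(N))$ evaluations (Corollary~\ref{cor:upper}). For $d=\beta=1$, this improves $N^3$ to $N^{3/2}/\sqrt{\log N}$.

\item We prove that every adaptive randomized algorithm needs at least $c\,\Phi(N)$ evaluations in the worst case (Theorem~\ref{thm:main}). For $d\ne2$, this remains true when the gradient is equally regular at every $u$ (Theorem~\ref{thm:uniform}).

\item We show that the first factor in \eqref{eq:Phi} is the complexity of integrating a single function of the same regularity. Hence optimization is as cheap as one quadrature, up to a constant, exactly when $d\ge3$.

\item If the approximation error decays like $n^{-\eta}$ instead, the algorithm has mean squared error $k^{-1-4\eta/d}$ up to logarithms (Corollary~\ref{cor:alg}). For $d=1$ this doubles the exponent of \cite{NRS}. A known integration bound shows that the exponent is optimal for $d=1$ and integer $2\eta$.
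\end{enumerate}

The role of dimension two can be seen from a short calculation. The surrogate needs about $N^{d/(2\beta)}$ nodes per unit volume. At distance $r$ from the origin, its error is damped by a Gaussian factor. It can therefore stay unchanged there while the optimization error falls by a factor $e^{-cr^2}$, so about $N/r^2$ refreshes suffice. Summing over dyadic shells gives
\begin{equation}\label{eq:sum}
N^{1+\frac d{2\beta}}\sum_r r^{d-2}\asymp\Phi(N),
\end{equation}
where $r$ runs through a geometric progression of ratio two, from order $\sqrt{\log N}$ to order $\sqrt N$. The center dominates for $d=1$, the tails dominate for $d\ge3$, and all scales contribute equally for $d=2$. Our lower bound recovers each term of this sum separately.

\subsection{Other related approaches}

The efficiency of truncated equispaced rules for Gaussian integrals is well known \cite{sugihara,trefethen}. Goda, Kazashi and Suzuki \cite{GKS} prove that a randomized trapezoidal rule is nearly optimal in Gaussian Sobolev spaces. Our node spacing follows this literature, and we include the integration result only as a benchmark. The reconstruction operator is the Gaussian-regularized sampling series of Qian \cite{qian}, which we analyze by averaging over shifts as in Blu and Unser \cite{BU}. Reference points updated on several time scales appear in nested variance reduction \cite{snvrg}. Here the time scales are attached to regions of the parameter space.

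The lower bound uses the usual coupling with an oracle that hides the undiscovered part of an instance, as in \cite{WS}. Charging queries to time windows of all dyadic lengths is an idea from data structure lower bounds \cite{PD}.

\subsection{Organization of the paper}

Section~\ref{sec:alg} describes the setting and the algorithm, and Section~\ref{sec:upper} analyzes its error and work. Section~\ref{sec:lower} proves the lower bounds. Two approximation lemmas are proved in the appendices.

\section{The SG-SCV algorithm}\label{sec:alg}

\subsection{Problem class and cost model}

Let $U\ne\{0\}$ be a real separable Hilbert space. For $h\in L^2_\rho(\R^d;U)$, let $E_n(h)$ be the distance in this space from $h$ to the $U$-valued polynomials of total degree less than $n$. In particular, $E_0(h)=\norm h_{L^2_\rho}$.

We take $g$ to be jointly measurable, $C^1$ in $u$ and integrable in $y$, with $\nabla J(u)=\E\nabla g(u,Y)$. Fix $0<\alpha<L$, $H,\eta>0$ and $\beta\in(0,1]$.

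\begin{assumption}[Strong convexity]\label{as:cvx}
$J$ is $\alpha$-strongly convex and its minimizer satisfies $\norm{u^*}\le H$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
$\nabla g(\cdot,y)$ is $\ell(y)$-Lipschitz, with $\norm\ell_{L^2_\rho}\le L$.
\end{assumption}

\begin{assumption}[Hermite decay]\label{as:dec}
$E_n(\nabla g(u^*,\cdot))\le He^{-\eta n^\beta}$ for all $n\ge0$.
\end{assumption}

A query at $(u,y)$ returns $g(u,y)$ and $\nabla g(u,y)$. An algorithm chooses each query, its stopping time and its output $\hat u$ as measurable functions of a random seed and the earlier answers. Only queries are charged. As in \cite{NRS}, a known surrogate can be integrated exactly at no cost.

Let $\calW(\epsilon)$ be the infimum of the worst-case expected number of queries, over algorithms with $\E\norm{\hat u-u^*}^2\le\epsilon$ for every $g$ satisfying Assumptions~\ref{as:cvx}--\ref{as:dec}. Define $\calW_{\rm int}(\epsilon)$ in the same way for estimating
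\[
I(h):=\int h\,d\rho
\]
from point values of $h$, given that $E_n(h)\le He^{-\eta n^\beta}$ for all $n\ge0$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\alpha,L,H,\eta,\beta$.

\subsection{Randomly shifted sinc series}

Let $\gamma(y)=(2\pi)^{-d/4}e^{-|y|^2/4}$, so that $\gamma^2$ is the density of $\rho$. Set $f_u=\gamma\nabla g(u,\cdot)$ and $f_*=f_{u^*}$. With $L^2$ norms now taken for Lebesgue measure, we have
\begin{equation}\label{eq:fu}
\nabla J(u)=\int\gamma f_u\,dy,\qquad \norm{f_u-f_*}_{L^2}\le L\norm{u-u^*}.
\end{equation}
For a spacing $a\in(0,1/2]$ and a shift $\theta$ uniform on $[0,a)^d$, define
\[
S_\theta f(y)=\sum_{x\in\theta+a\Z^d}K(y-x)f(x),\qquad
K(y)=e^{-2|y|^2}\prod_{i=1}^d\sinc(y_i/a),
\]
where $\sinc t=\sin(\pi t)/(\pi t)$. This operator is local, and it nearly reproduces weighted polynomials.

\begin{lemma}\label{lem:sinc}
There is $\Lambda$ with $1\le\Lambda\le C\log^d(1/a)$ such that, for every $f\in L^2(\R^d;U)$ and every nonempty Borel set $B$,
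\begin{equation}\label{eq:local}
\E\norm{S_\theta f}_{L^2(B)}^2\le\Lambda^2\int e^{-2\dist(x,B)^2}\norm{f(x)}^2\,dx.
\end{equation}
Moreover, writing $f=\gamma h$, for every $n\ge1$ we have
\begin{equation}\label{eq:repro}
\E\norm{S_\theta f-f}_{L^2}^2\le C\Lambda^2E_n(h)^2+C\,3^ne^{-1/(2a^2)}E_0(h)^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sinc}.
\end{proof}

\subsection{A control variate with location-dependent refresh times}

Let $\kappa=\int\gamma\,dy$. Then $\mu=\calN(0,2I_d)$ has density $\gamma/\kappa$. For a surrogate $v$ of $f_*$ and $Y\sim\mu$, the vector
\begin{equation}\label{eq:est}
\widehat{\nabla J}(u,Y;v)=\kappa\bigl(f_u(Y)-v(Y)\bigr)+\int\gamma v\,dy
\end{equation}
is an unbiased estimator of $\nabla J(u)$. Because $\mu$ is wider than $\rho$, errors of $v$ in the tails contribute little to its variance.

The algorithm has two inputs, the spacing $a$ and an integer $P\ge0$. Put
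\[
T=\lceil a^{-d}\rceil,\qquad \tau=\frac{\log T}{\alpha T},\qquad
R_p=2^{p+2}\sqrt{\log T},\qquad B_p=\{y:|y|\le R_p\}.
\]
Let $p(j)$ be the largest $p\le P$ such that $4^p$ divides $j$, so that $p(0)=P$. In epoch $j$ we overwrite the surrogate on $B_{p(j)}$. We use new gradients in the next larger ball and the old surrogate outside it.

\begin{algorithm}[ht]
\caption{Stochastic gradient with sinc control variates (SG-SCV)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $a$, $P$. Set $u_0=0$ and $v_0=0$.
\For{$j=0,\dots,4^P-1$}
\State Set $p=p(j)$ and draw a new independent shift $\theta$.
\State Evaluate $\nabla g(u_j,x)$ for all $x\in(\theta+a\Z^d)\cap B_{p+1}$.
\State Set $v_{j+1}=\one_{B_p}S_\theta\bigl[\one_{B_{p+1}}f_{u_j}+\one_{B_{p+1}^c}v_j\bigr]+\one_{B_p^c}v_j$.
\State From $u=u_j$, take $T$ steps $u\gets u-\tau\widehat{\nabla J}(u,Y;v_{j+1})$ with independent $Y\sim\mu$.
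\State Set $u_{j+1}=u$.
\EndFor
\State \textbf{Output:} $u_{4^P}$.
\end{algorithmic}
\end{algorithm}

Every $v_j$ vanishes outside $B_P$, so the sums in line 5 are finite.

\section{Convergence analysis}\label{sec:upper}

\subsection{Error recursion}

We measure the quality of a surrogate on a set $A$ by
\[
V(v;A)=\int_Ae^{-|y|^2/4}\norm{v(y)-f_*(y)}^2\,dy,\qquad V(v)=V(v;\R^d).
\]

\begin{lemma}\label{lem:sgd}
Let Assumptions~\ref{as:cvx} and \ref{as:lip} hold, and let $T$ be large enough. Starting from $u$, the $T$ steps in line 6 with a fixed surrogate $v$ produce $u'$ such that
\[
\E\norm{u'-u^*}^2\le C\frac{\log T}T\bigl(\norm{u-u^*}^2+V(v)\bigr).
\]
\end{lemma}
\begin{proof}
The variance of \eqref{eq:est} is at most $\int\kappa\gamma\norm{f_u-v}^2dy$, and $\kappa\gamma(y)=2^{d/2}e^{-|y|^2/4}$. By \eqref{eq:fu} and $\norm{\nabla J(u)}\le L\norm{u-u^*}$, there is a constant $C_1$ such that
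\[
\E\norm{\widehat{\nabla J}(u,Y;v)}^2\le C_1\bigl(\norm{u-u^*}^2+V(v)\bigr).
\]
Let $x_t$ be the mean squared error after $t$ steps. Unbiasedness and strong convexity give
\[
x_{t+1}\le(1-2\alpha\tau+C_1\tau^2)x_t+C_1\tau^2V(v).
\]
For large $T$ we have $C_1\tau\le\alpha$, so $x_T\le e^{-\alpha\tau T}x_0+C_1\tau V(v)/\alpha$. The choice of $\tau$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:cvx} and \ref{as:lip} hold, and suppose $\norm{f_*}_{L^2}\le H$. Put $\lambda=T^{-1/2}$ and $\sigma^2=\E\norm{S_\theta f_*-f_*}_{L^2}^2$. For all sufficiently small $a$ and all $P\ge0$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:conv}
\E\norm{u_{4^P}-u^*}^2\le C\frac{\log^{2d+1}T}T\bigl(H^2\lambda^{4^P-1}+\sigma^2\bigr),
\end{equation}
and it makes at most $CTR_P^2\sum_{p=0}^PR_p^{d-2}$ queries.
\end{theorem}
\begin{proof}
Set $b_j=H^2\lambda^j+\sigma^2$ and $\Gamma=2\Lambda^2(L^2+1)+2$. Then $\Gamma\le C\log^{2d}T$, and $b_i\le\lambda^{i-j}b_j$ for $i\le j$. We prove by induction that
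\begin{align}
\E\norm{u_j-u^*}^2&\le b_j,\label{eq:indu}\\
\E\norm{v_{j+1}-f_*}_{L^2(B_{p(j)})}^2&\le\Gamma b_j.\label{eq:indv}
\end{align}
The first inequality holds for $j=0$.

\emph{Old values in the tails.} We first show that if $j\le4^P$ and \eqref{eq:indv} holds at all indices below $j$, then
\begin{equation}\label{eq:tail}
\E V(v_j;B_0^c)\le b_j.
\end{equation}
For $j=0$ this follows from $v_0=0$. Let $j\ge1$ and $1\le q\le P$. The shell $A_q=B_q\setminus B_{q-1}$ was last overwritten in an epoch $i<j$ with $j-i\le4^q$. Therefore
\[
\E\norm{v_j-f_*}_{L^2(A_q)}^2\le\Gamma b_i\le\Gamma\lambda^{-4^q}b_j.
\]
The final bound also holds for $q=P+1$ and $A_{P+1}=B_P^c$, because $v_j=0$ there and $H^2\le\lambda^{-j}b_j$. On $A_q$ we have $e^{-|y|^2/4}\le e^{-R_{q-1}^2/4}=\lambda^{2\cdot4^q}$. Hence, for large $T$,
\[
\E V(v_j;B_0^c)\le\Gamma b_j\sum_{q\ge1}\lambda^{4^q}\le b_j.
\]

\emph{The refresh.} Assume \eqref{eq:indu} and \eqref{eq:tail} at index $j$, and let $p=p(j)$. On $B_p$,
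\[
v_{j+1}-f_*=S_\theta\bigl[\one_{B_{p+1}}(f_{u_j}-f_*)+\one_{B_{p+1}^c}(v_j-f_*)\bigr]+(S_\theta f_*-f_*).
\]
The shift is independent of $(u_j,v_j)$, so we can apply \eqref{eq:local} conditionally on this pair. For $x\notin B_{p+1}$ we have $\dist(x,B_p)\ge|x|/2$, and thus $e^{-2\dist(x,B_p)^2}\le e^{-|x|^2/4}$. Together with \eqref{eq:fu}, this gives
\[
\E\norm{v_{j+1}-f_*}_{L^2(B_p)}^2
\le2\Lambda^2\bigl(L^2b_j+\E V(v_j;B_0^c)\bigr)+2\sigma^2\le\Gamma b_j,
\]
which is \eqref{eq:indv}.

\emph{The gradient steps.} Now \eqref{eq:tail} holds at index $j+1$, so $\E V(v_{j+1})\le(\Gamma+1)b_j$. By Lemma~\ref{lem:sgd}, for large $T$,
\[
\E\norm{u_{j+1}-u^*}^2\le C\frac{\log T}T(\Gamma+2)b_j\le\lambda b_j\le b_{j+1}.
\]
This completes the induction. The first inequality in this display, for $j=4^P-1$, gives \eqref{eq:conv}.

Finally, an epoch with $p(j)=p$ makes at most $(2R_{p+1}/a+1)^d+T\le CTR_p^d$ queries. There are at most $4^{P-p}=R_P^2/R_p^2$ such epochs.
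\end{proof}

\subsection{Work estimates}

\begin{corollary}\label{cor:upper}
For small $\epsilon$ and $N=\log(1/\epsilon)$,
\[
\calW(\epsilon)\le C\Phi(N),\qquad \calW_{\rm int}(\epsilon)\le CN^{\frac d2\left(1+\frac1\beta\right)}.
\]
\end{corollary}
\begin{proof}
Take $n=\lceil(N/\eta)^{1/\beta}\rceil$ and $a^{-2}=4(n+N)$. Since $\beta\le1$, we have $T\asymp N^{d/(2\beta)}$. By \eqref{eq:repro}, $\sigma^2\le C\Lambda^2\epsilon^2$. Let $P$ be the least integer with $\lambda^{4^P-1}\le\epsilon$. The right side of \eqref{eq:conv} is then at most $\epsilon$ for small $\epsilon$. Since $R_0^2\asymp\log N$ and $R_P^2\asymp N$, the work bound follows from \eqref{eq:sum}.

For integration, use the same $a$, and put $f=\gamma h$, $R^2=8N$ and $B=\{|y|\le R\}$. Output $\int_B\gamma S_\theta[\one_{2B}f]\,dy$, which requires at most $C(R/a)^d$ values of $h$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sinc}, the mean squared error is at most
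\[
3H^2\rho(B^c)+3\E\norm{S_\theta f-f}_{L^2}^2+3\Lambda^2e^{-2R^2}H^2.
\]
As $\rho(B^c)\le2^{d/2}e^{-R^2/4}$, this is at most $C\Lambda^2\epsilon^2\le\epsilon$.
\end{proof}

\begin{corollary}[Algebraic decay]\label{cor:alg}
Replace Assumption~\ref{as:dec} by $E_n(\nabla g(u^*,\cdot))\le H(n+1)^{-\eta}$ for all $n\ge0$. For large $k$ and suitable inputs, Algorithm~\ref{alg:main} uses at most $k$ queries and has mean squared error at most $Ck^{-1-4\eta/d}(\log k)^C$. If $d=1$ and $2\eta$ is an integer, every algorithm with at most $k$ queries has worst-case mean squared error at least $ck^{-1-4\eta}$.
\end{corollary}
\begin{proof}
Take $a^{-2}=4n$ and a constant $P$ with $4^P-1\ge8\eta/d$. Then $T\asymp n^{d/2}$, and \eqref{eq:repro} gives $\sigma^2\le C\Lambda^2T^{-4\eta/d}$. Theorem~\ref{thm:conv} bounds the error by $CT^{-1-4\eta/d}\log^{4d+1}T$ and the work by $CT\log^{d/2}T$. Choose the largest $n$ for which this work bound is at most $k$.

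For the lower bound, let $s=2\eta$. By \cite[Theorem 2.1]{GKS}, every adaptive randomized quadrature with at most $k$ nodes has worst-case mean squared error at least $ck^{-2s-1}$ on the set of real functions with $\sum_{i=0}^s\norm{h^{(i)}}_{L^2_\rho}^2\le1$. In terms of Hermite coefficients, $\norm{h^{(s)}}_{L^2_\rho}^2=\sum_{j\ge s}\frac{j!}{(j-s)!}h_j^2$, so these functions satisfy $E_n(h)\le C(n+1)^{-\eta}$. Fix a unit vector $e_1\in U$. For a small constant $c'$, the function
\[
g(u,y)=\alpha\bigl(\norm u^2/2-c'\langle u,e_1\rangle h(y)\bigr)
\]
is admissible and has minimizer $c'I(h)e_1$. Each query can be answered from one value of $h$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

It suffices to treat $U=\R$. Indeed, put $\bar\alpha=(\alpha+L)/2$. A scalar instance with $\alpha\le\partial_u^2g\le L$ embeds in a general $U$ by using it along one direction and adding $\bar\alpha\norm{\cdot}^2/2$ on the orthogonal complement. Throughout this section, $N=\log(1/\epsilon)$ is sufficiently large.

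\subsection{Localized trigonometric polynomials}

Define $n_0$ and $\Omega$ by
\[
\eta n_0^\beta=N/10,\qquad d\,\Omega^2e^{2\eta}=2\eta n_0.
\]
Thus $\Omega\asymp N^{1/(2\beta)}$, and in particular $\Omega\ge c\sqrt N$. Let $\Pi$ be the power of two in $[\sqrt N,2\sqrt N)$. Let $\calT$ be the space of real trigonometric polynomials with frequencies $\omega\in(2\pi/\Pi)\Z^d$, $|\omega|_\infty\le\Omega$. Its dimension satisfies $D\le CN^{d/\beta}$.

We use the basis $\phi_1,\dots,\phi_D$ formed by $1$ and the functions $\sqrt2\cos(\omega\cdot y)$ and $\sqrt2\sin(\omega\cdot y)$. It is orthonormal for the uniform probability on $[0,\Pi)^d$. Hence the coefficient vector of any $\chi\in\calT$ has Euclidean norm at most $\norm\chi_\infty$. Bernstein's inequality gives $\norm{\partial_i\chi}_\infty\le\Omega\norm\chi_\infty$.

\begin{lemma}\label{lem:hermite}
For all $i$ and all $n\ge0$, we have $E_n(\phi_i)\le\sqrt2\,e^{\eta+N/10}e^{-\eta n^\beta}$.
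\end{lemma}
\begin{proof}
By the generating function of the Hermite polynomials, the Hermite component of $e^{\mathrm i\omega\cdot y}$ of degree $j$ has squared norm $e^{-|\omega|^2}|\omega|^{2j}/j!$. Sum over $j\ge n$, inserting the factor $e^{2\eta(j-n)}\ge1$. This gives
\[
E_n(\phi_i)^2\le2\min\bigl\{1,\exp(d\,\Omega^2e^{2\eta}-2\eta n)\bigr\}=2e^{-2\eta(n-n_0)_+}.
\]
Since $\beta\le1$, we have $n^\beta\le n_0^\beta+1+(n-n_0)_+$, and the claim follows.
\end{proof}

For powers of two $r$ with $1\le r\le\Pi/2$, define
\[
Q_r=[r,2r)^d+\Pi\Z^d.
\]
These sets are pairwise disjoint.

\begin{lemma}\label{lem:fool}
Suppose $\Omega r\ge80$, and let $X\subset\R^d$ contain at most $(\Omega r/80)^d$ points. There is $\chi\in\calT$ such that
\[
0\le\chi\le1,\qquad \chi=0\text{ on }X,\qquad \chi\le e^{-\Omega r/80}\text{ outside }Q_r,\qquad I(\chi)\ge c\,\Omega^{-d}e^{-2dr^2}.
\]
\end{lemma}
\begin{proof}
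See Appendix~\ref{app:fool}.
\end{proof}

\subsection{The hard instance}

At the minimizer, the gradient will be a random element of $\calT$. Elsewhere it will be perturbed by a noise that becomes smaller as $u$ approaches $u^*$. Set
\[
Z=N^{3+d/\beta},\qquad M=\Bigl\lfloor\frac N{32\log Z}\Bigr\rfloor,\qquad \delta_j=e^{-N/8}Z^{-4j}\quad(0\le j\le M),
\]
so that $\delta_M\ge e^{-N/4}$. Let $\mathcal X=2^{-\lceil N\rceil}\Z^d\cap[0,\Pi)^d$. For $y\in\R^d$, let $[y]\in\mathcal X$ be obtained by reducing each coordinate modulo $\Pi$ and rounding down to the grid. Then $y\in Q_r$ if and only if $[y]\in Q_r$.

Let $\Xi$ be the vector of independent standard normal variables $\xi_i$, $\zeta_{j,x}$ and $\zeta'_j$, where $1\le i\le D$, $0\le j<M$ and $x\in\mathcal X$. Define
\begin{equation}\label{eq:F}
F=\delta_0\sum_{i=1}^D\xi_i\phi_i,\qquad u^*=I(F),\qquad
F_j(y)=F([y])+\delta_j\zeta_{j,[y]},\qquad z_j=u^*+\delta_j\zeta'_j,
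\end{equation}
and put $F_M=F$. Fix $\psi\in C_c^\infty((-1,1))$ with $\psi(t)=t$ for $|t|\le1/2$. For $0\le j\le M$, let
\begin{equation}\label{eq:g}
g_j(u,y)=\bar\alpha\biggl[\frac{u^2}2-uF_0(y)-\sum_{i=0}^{j-1}Z\delta_i\,\psi\Bigl(\frac{u-z_i}{Z\delta_i}\Bigr)\bigl(F_{i+1}(y)-F_i(y)\bigr)\biggr].
\end{equation}
The instance is $g=g_M$. Let $\calE$ be the event that every coordinate of $\Xi$ has absolute value at most $N$. There are at most $e^{CN}$ coordinates, so $\Prob(\calE)\to1$.

\begin{lemma}\label{lem:admissible}
On $\calE$, the function $g$ satisfies Assumptions~\ref{as:cvx}--\ref{as:dec}, the minimizer of $J$ is $u^*$, and $|\partial_u^2g/\bar\alpha-1|\le C/N$ everywhere. Moreover, $g(u,\cdot)=g_j(u,\cdot)$ whenever $|u-u^*|>2Z\delta_j$.
\end{lemma}
\begin{proof}
On $\calE$, we have $|u^*|\le\norm F_\infty\le\sqrt2DN\delta_0\le\min\{1,H\}$. Bernstein's inequality gives $|F(y)-F([y])|\le d\,\Omega\,2^{-N}\le\delta_M$. It follows that $\norm{F_{i+1}-F_i}_\infty\le2N\delta_i$ for all $i<M$, and therefore
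\[
|\partial_u^2g/\bar\alpha-1|\le2NM\norm{\psi''}_\infty/Z\le C/N.
\]
In particular, $\alpha\le\partial_u^2g\le L$.

Since $|u^*-z_i|\le N\delta_i\le Z\delta_i/2$, the derivative of \eqref{eq:g} telescopes at $u^*$:
\[
\partial_ug(u^*,y)=\bar\alpha\bigl(u^*-F(y)\bigr).
\]
This function has mean zero, so $u^*$ is the minimizer. Subtracting the mean does not increase any $E_n$. Lemma~\ref{lem:hermite} thus gives
\[
E_n(\partial_ug(u^*,\cdot))\le CDNe^{-N/8+N/10}e^{-\eta n^\beta}\le He^{-\eta n^\beta}.
\]
Finally, if $|u-u^*|>2Z\delta_j$ and $i\ge j$, then $|u-z_i|>Z\delta_i$, so the $i$th summand vanishes.
\end{proof}

\subsection{The cost of progress at each scale}

Fix an algorithm and an integer budget $1\le k\le Z/N$. We run the algorithm against an auxiliary oracle. This oracle maintains a \emph{depth} $j$, initially zero, and a \emph{record} of linear functionals of $\Xi$ with their values, initially empty. Let $s$ be the conditional standard deviation of $u^*$, given the seed and the record. A \emph{move} of the algorithm is a query or the final output. The rules are as follows.
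\begin{enumerate}
\item[(a)] Before each move, as long as $j<M$ and $s<Z^2\delta_j$, add $z_j$ to the record, increase $j$ by one, and recompute $s$.
\item[(b)] For a query $(u,y)$, add $F_0(y),\dots,F_j(y)$ to the record and answer with $g_j(u,y)$ and $\partial_ug_j(u,y)$.
\end{enumerate}
The run ends when the algorithm gives its output, when it requests query $k+1$, or when $j=M$. We do not condition on $\calE$ in this construction.

The answers are determined by the seed and the record. Each new functional is therefore chosen as a function of the seed and the values already recorded. By induction, the conditional law of $\Xi$ is the standard Gaussian law on the affine subspace defined by the record. In particular, $u^*$ is conditionally normal. Regarding $u^*$ as a linear functional of $\Xi$, we obtain
\begin{equation}\label{eq:post}
s\ge|u^*(e)|/|e|\quad\text{for every }e\ne0\text{ on which all recorded functionals vanish.}
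\end{equation}

Put $C_2=8(3+d/\beta)+2d$. Since $\Omega\ge c\sqrt N$, there is a constant $c_0\in(0,1/2]$ such that $C_2r^2\le\min\{\Omega r/80,N/40\}$ for $0<r\le c_0\sqrt N$. Call a power of two $r$ a \emph{scale} if $\sqrt{\log N}\le r\le c_0\sqrt N$. To each scale we attach the window length
\[
w=1+\Bigl\lceil\frac{dr^2}{2\log Z}\Bigr\rceil.
\]
We have $4w\log Z\le8\log Z+2dr^2\le C_2r^2$. Consequently,
\begin{equation}\label{eq:w}
e^{-2dr^2}\ge Z^{-4(w-1)},\qquad e^{-\Omega r/80}\le Z^{-4w},\qquad w\le M/4,\qquad M/w\ge cN/r^2.
\end{equation}

\begin{lemma}\label{lem:window}
Let $r$ be a scale with window length $w$. If the depth increases from $j\ge w$ to $j+1$, then more than $(\Omega r/80)^d$ queries with $y\in Q_r$ have been answered at depths $j-w+1,\dots,j$.
\end{lemma}
\begin{proof}
Suppose not, and consider the record just before this increase. Apply Lemma~\ref{lem:fool} to the points $[y]$ of the queries in the statement. Since $c\,\Omega^{-d}\ge1/Z$, the resulting $\chi$ satisfies
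\begin{equation}\label{eq:Ichi}
I(\chi)\,\delta_{j-w}\ge\delta_{j-1}/Z
\end{equation}
by \eqref{eq:w}. Furthermore, every query $(u,y)$ answered so far, at a depth $t\le j$, satisfies
\begin{equation}\label{eq:small}
\chi([y])/\delta_t\le1/\delta_{j-w}.
\end{equation}
If $t\le j-w$, this follows from $\chi\le1$. If $t>j-w$ and $y\in Q_r$, the left side is zero. In the remaining case, $\chi([y])\le Z^{-4w}=\delta_j/\delta_{j-w}$.

Define a vector $e$ as follows. Its $\xi$ coordinates are the coefficients of $\chi/\delta_0$. Its $\zeta_{i,x}$ coordinate is $-\chi(x)/\delta_i$ if $F_i(y)$ has been recorded for some $y$ with $[y]=x$. Its $\zeta'_i$ coordinate is $-I(\chi)/\delta_i$ for $i<j$. All other coordinates are zero. By \eqref{eq:F}, every recorded functional vanishes on $e$, while $u^*(e)=I(\chi)$.

Using $\sum_{i\le t}\delta_i^{-2}\le2\delta_t^{-2}$ and \eqref{eq:small}, we find
\begin{equation}\label{eq:e}
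|e|^2\le\frac{2k+1}{\delta_{j-w}^2}+\frac{2I(\chi)^2}{\delta_{j-1}^2}.
\end{equation}
Now \eqref{eq:post} and \eqref{eq:Ichi} give
\[
s^{-2}\le\frac{(2k+1)Z^2+2}{\delta_{j-1}^2}\le\frac{Z^4}{\delta_{j-1}^2}=(Z^2\delta_j)^{-2}.
\]
Rule (a) therefore does not increase the depth, which is a contradiction.
\end{proof}

\subsection{Optimal complexity}

\begin{theorem}\label{thm:main}
Fix $d\ge1$, $0<\alpha<L$, $H,\eta>0$ and $\beta\in(0,1]$. As $\epsilon\to0$, with $N=\log(1/\epsilon)$ and $\Phi$ as in \eqref{eq:Phi},
\[
\calW(\epsilon)\asymp\Phi(N),\qquad \calW_{\rm int}(\epsilon)\asymp N^{\frac d2\left(1+\frac1\beta\right)}.
\]
The lower bound on $\calW$ already holds for $U=\R$ and instances with $\alpha\le\partial_u^2g\le L$ everywhere.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:upper} gives the upper bounds.

\emph{The depth stays below $M$.} To reach depth $M$, the auxiliary run must leave every depth $w,2w,\dots$ below $M$. There are $\lfloor(M-1)/w\rfloor\ge M/(2w)$ such depths, and their windows in Lemma~\ref{lem:window} are disjoint. By \eqref{eq:w}, the run must therefore make at least $cN\Omega^dr^{d-2}$ queries with $y\in Q_r$. This holds for every scale, and the sets $Q_r$ are disjoint. By \eqref{eq:sum}, reaching depth $M$ takes at least $c\,\Phi(N)$ queries.

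Choose $k=\lfloor c_1\Phi(N)\rfloor$ with a sufficiently small constant $c_1$. Since $\Phi(N)\le N^{d/\beta+1/2}$, we have $k\le Z/N$. With this budget, the depth stays below $M$ for every realization.

\emph{Coupling with the true oracle.} At each move, the algorithm names a point $u$ determined by the seed and the record. At that time, $u^*$ is conditionally normal with $s\ge Z^2\delta_j$. The conditional probability that $|u-u^*|\le2Z\delta_j$ is thus at most
\[
\frac{4Z\delta_j}{\sqrt{2\pi}\,Z^2\delta_j}\le\frac2Z.
\]
Let $\calE'$ be the event that this happens at none of the at most $k+1$ moves. Then $\Prob(\calE')\ge1-4/N$. On $\calE\cap\calE'$, Lemma~\ref{lem:admissible} shows that all auxiliary answers are the true answers for $g$. On this event, the algorithm applied to $g$ either makes more than $k$ queries or returns $\hat u$ with $|\hat u-u^*|>e^{-N/4}$.

Suppose the algorithm has expected cost at most $k/4$ and mean squared error at most $e^{-N}$ on every admissible instance. Since $g$ is admissible on $\calE$, Markov's inequality gives $\Prob(\calE\cap\calE')\le1/4+e^{-N/2}$. But this probability tends to one. Hence $\calW(\epsilon)\ge k/4$.

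\emph{Integration.} Use the integrand $F$, which is admissible on $\calE$ by Lemma~\ref{lem:hermite}. Let $r\asymp\sqrt N$ be the largest scale. After at most $(\Omega r/80)^d$ evaluations, apply Lemma~\ref{lem:fool} to the queried points. As in \eqref{eq:post}, $I(F)$ is conditionally normal, with standard deviation at least
\[
\delta_0I(\chi)\ge e^{-N/8-N/40}/Z\ge e^{-N/5}.
\]
The probability of stopping within this budget with error at most $e^{-N/4}$ therefore tends to zero. The same application of Markov's inequality gives $\calW_{\rm int}(\epsilon)\ge c(\Omega\sqrt N)^d$.
\end{proof}

For $d=\beta=1$, the relation $k\asymp N^{3/2}/\sqrt{\log N}$ is equivalent to $N\asymp k^{2/3}\log^{1/3}k$. This gives the optimal error stated in the abstract.

The instance \eqref{eq:g} is irregular in $y$ away from the minimizer. Outside the critical dimension, this irregularity can be removed.

\begin{theorem}\label{thm:uniform}
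If $d\ne2$, the lower bound $c\,\Phi(N)$ also holds on the subclass of instances for which $g$ is $C^\infty$ and
\begin{equation}\label{eq:uniform}
E_n\bigl(\nabla g(u,\cdot)-\nabla J(u)\bigr)\le He^{-\eta n^\beta}\qquad\text{for all }u\in U,\ n\ge0.
\end{equation}
\end{theorem}
\begin{proof}
In \eqref{eq:F}, use instead $F_j=F+\delta_j\sum_{i=1}^D\zeta_{j,i}\phi_i$ for $j<M$, with independent standard normal $\zeta_{j,i}$. Keep all other definitions. Then $g$ is smooth. On $\calE$, we have $\norm{F_{i+1}-F_i}_\infty\le CDN\delta_i$ and $DNM/Z\le C/N$, so the proof of Lemma~\ref{lem:admissible} still applies. For every $u$, the function $\partial_ug(u,\cdot)-\bar\alpha u$ belongs to $\calT$ and has coefficients bounded by $CN\delta_0$. Lemma~\ref{lem:hermite} then gives \eqref{eq:uniform}.

We claim that Lemma~\ref{lem:window} holds for this instance if the condition $y\in Q_r$ is dropped. If the claim fails, choose $\chi$ to vanish at all parameters $y$ queried at depths $j-w+1,\dots,j$. Define the $\xi$ and $\zeta'$ coordinates of $e$ as before. Let its $\zeta_{i,\cdot}$ coordinates be the coefficients of $-\chi/\delta_i$ for $i\le j-w$, and zero for $i>j-w$.

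Evaluated at $e$, the function $F_i$ is zero for $i\le j-w$. For $i>j-w$ it equals $\chi$, and it has been recorded only at zeros of $\chi$. All recorded functionals thus vanish on $e$. Moreover, \eqref{eq:e} holds with $3$ in place of $2k+1$, which leads to the same contradiction.

Reaching depth $M$ now requires at least $cN\Omega^d\max_rr^{d-2}$ queries, where the maximum is over the scales. For $d\ne2$, this maximum has the same order as the sum in \eqref{eq:sum}. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Conclusions}

For one Gaussian parameter and geometric Hermite decay, the exponent $k^{1/3}$ in the error bound for SG-LSCV can be raised to $k^{2/3}\log^{1/3}k$, and no algorithm does better under the same assumptions. The optimal method sets its resolution by the square root of the polynomial degree and keeps old information longer in the tails. For all $\beta\in(0,1]$, the cost of refreshing the surrogate is at most a constant multiple of the cost of one quadrature exactly when $d\ge3$.

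Our bounds count oracle calls, and we have not optimized their dependence on $d$ or on $L/\alpha$. The hard instances are not quadratic in $u$, so the lower bound $c\,\Phi(N)$ is not claimed for linear-quadratic control problems. We leave open the case $\beta>1$, and whether the factor $\log N$ in dimension two is still necessary under \eqref{eq:uniform}.

\appendix

\section{Proof of Lemma~\ref{lem:sinc}}\label{app:sinc}

Write $|K(y)|=K_0(y)e^{-|y|^2}$, where $K_0(y)=e^{-|y|^2}\prod_i|\sinc(y_i/a)|$. Then
\[
1\le\Lambda:=\sup_y\sum_{z\in\Z^d}K_0(y-az)\le\Bigl(2+2\sum_{j\ge1}\frac{e^{-a^2j^2}}j\Bigr)^d\le C\log^d(1/a).
\]
Averaging over $y\in[0,a)^d$ also gives $a^{-d}\int K_0\le\Lambda$. For $y\in B$, the Cauchy--Schwarz inequality yields
\[
\Bigl(\sum_x|K(y-x)|\,\norm{f(x)}\Bigr)^2\le\Lambda\sum_xK_0(y-x)e^{-2\dist(x,B)^2}\norm{f(x)}^2,
\]
where $x$ runs over $\theta+a\Z^d$. The expectation of a sum over this lattice is $a^{-d}$ times the integral of the summand. Taking expectations and integrating in $y$ proves \eqref{eq:local}. It also shows that the series converges absolutely for almost every $(\theta,y)$.

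For \eqref{eq:repro}, let $q$ be the orthogonal projection of $h$ onto the polynomials of degree less than $n$. By \eqref{eq:local} with $B=\R^d$, the contribution of $h-q$ is at most $C\Lambda^2E_n(h)^2$. It remains to treat $f=\gamma q$. By expanding in an orthonormal basis of $U$, we may assume that $q$ is scalar.

We use the convention $\hat f(\omega)=\int f(y)e^{-\mathrm i\omega\cdot y}dy$. With $G\sim\calN(0,4I_d)$, we have $\hat K=a^dm$, where
\[
m(\omega)=\Prob\bigl(|\omega+G|_\infty\le\pi/a\bigr),\qquad \sum_{j\in\Z^d}m(\omega-2\pi j/a)=1.
\]
Since $f$ is a Schwartz function, Poisson summation gives
\[
\widehat{S_\theta f}(\omega)=m(\omega)\sum_{j\in\Z^d}\hat f(\omega+2\pi j/a)\,e^{2\pi\mathrm ij\cdot\theta/a}.
\]
The exponentials are orthonormal as functions of $\theta$. Hence
\begin{align*}
\E\norm{\widehat{S_\theta f}-\hat f}_{L^2}^2
&=\int|\hat f(\omega)|^2\Bigl[(1-m(\omega))^2+\sum_{j\ne0}m(\omega-2\pi j/a)^2\Bigr]d\omega\\
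&\le2\int|\hat f(\omega)|^2(1-m(\omega))^2\,d\omega.
\end{align*}

Now $\hat f(\omega)=\tilde q(\omega)e^{-|\omega|^2}$ for a complex polynomial $\tilde q$ of degree less than $n$. Let $G'\sim\calN(0,I_d/4)$ be independent of $G$. Gaussian hypercontractivity \cite[Chapter 5]{janson} states that $\norm p_4\le3^{n/2}\norm p_2$ for every real polynomial $p$ of degree at most $n$ in Gaussian variables. Applied to the real and imaginary parts of $\tilde q$, it gives $(\E|\tilde q(G')|^4)^{1/2}\le3^n\E|\tilde q(G')|^2$. For $f\neq0$, Plancherel's theorem and the Cauchy--Schwarz inequality therefore yield
\[
\frac{\E\norm{S_\theta f-f}_{L^2}^2}{\norm f_{L^2}^2}
\le\frac{2\E\bigl[|\tilde q(G')|^2(1-m(G'))^2\bigr]}{\E|\tilde q(G')|^2}
\le2\cdot3^n\,\Prob\bigl(|G+G'|_\infty>\pi/a\bigr)^{1/2}.
\]
The coordinates of $G+G'$ have variance $17/4$, so the probability is at most $2d\exp(-2\pi^2/(17a^2))\le2de^{-1/a^2}$. Since $\norm{\gamma q}_{L^2}\le E_0(h)$, this proves \eqref{eq:repro}. \qed

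\section{Proof of Lemma~\ref{lem:fool}}\label{app:fool}

Consider the real trigonometric polynomials with period $r/2$ in each variable and frequencies $|\omega|_\infty\le\Omega/4$. They form a space of dimension
\[
\bigl(2\lfloor\Omega r/(16\pi)\rfloor+1\bigr)^d>(\Omega r/80)^d.
\]
Some nonzero element $q$ therefore vanishes on $X$. Normalize it so that $\norm q_\infty=1$. By periodicity, $|q(y^0)|=1$ at some $y^0\in[5r/4,7r/4]^d$.

Let $m=3\Pi/r$, which is an integer, and consider the normalized Dirichlet kernel
\[
W(t)=\frac1{2m+1}\sum_{|j|\le m}e^{2\pi\mathrm ijt/\Pi}.
\]
It is real, satisfies $|W|\le W(0)=1$, and has top frequency $6\pi/r$. For $r/4\le|t|\le\Pi/2$,
\[
|W(t)|\le\frac1{(2m+1)|\sin(\pi t/\Pi)|}\le\frac\Pi{2(2m+1)|t|}\le\frac13.
\]
With $\nu=\lfloor\Omega r/80\rfloor\ge1$, define
\[
\chi(y)=q(y)^2\prod_{i=1}^dW(y_i-y_i^0)^{2\nu}.
\]
Its frequencies are at most $\Omega/2+12\pi\nu/r\le\Omega$ in each variable. Since $r/2$ divides $\Pi$, we have $\chi\in\calT$. Clearly $0\le\chi\le1$ and $\chi=0$ on $X$. If $y\notin Q_r$, some $y_i-y_i^0$ is at distance at least $r/4$ from $\Pi\Z$, so $\chi(y)\le3^{-2\nu}\le e^{-\Omega r/80}$.

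Finally, $\chi(y^0)=1$, and Bernstein's inequality gives $\chi\ge1/2$ on the cube $|y-y^0|_\infty\le1/(2d\,\Omega)$. This cube lies in $[r,2r)^d$, where the density of $\rho$ is at least $(2\pi)^{-d/2}e^{-2dr^2}$. Hence $I(\chi)\ge\frac12(2\pi)^{-d/2}(d\,\Omega)^{-d}e^{-2dr^2}$. \qed

\end{document}
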